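# FINITE-STATE MULTISECTION: HOW MANY ALLOCATIONS DO $n$ CORES NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study asynchronous parallel bisection on $n$ cores, where cores query distinct points and an evaluation is interrupted only when it becomes redundant. Pallone, Frazier, and Henderson (2014) gave a two-core policy that uses one allocation of queries up to scaling, and a three-core policy that uses two. They suspected that similar policies exist for larger $n$. We show that $\lceil (n+1)/2\rceil$ allocations suffice for every $n$. This number is within a factor of two of the minimum for every $n$, and is exactly the minimum for all sufficiently large $n$. If some normalized query point is required to be irrational, as in golden-section search, then the minimum has order $n^{3/2}$ as $n\to\infty$. A policy built from the golden ratio attains this order.

## 1 INTRODUCTION

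When a computation is spread over many cores, results rarely arrive in a predictable order. An asynchronous algorithm must respond to whichever result arrives first while other work is still in progress. Such an algorithm is much easier to describe and analyze if it passes through only a few different situations.

Consider locating the root of a function on $(0,1)$ from the signs of its values. Each of $n$ cores evaluates the function at its own point. When one reports, the search interval is cut at that point. Cores whose points are no longer interior to the interval are reassigned, and the others keep running. Pallone, Frazier, and Henderson (2014) call this *multisection*. After the current interval is rescaled to $[0,1]$, the query points form an *allocation*. How few allocations can a policy get by with?

For two cores, Pallone, Frazier, and Henderson observed that one allocation is enough, namely the golden-section points of Kiefer (1953). For three cores they found a policy with two allocations. In their Section 5.2.2 they suspected that similar policies exist for more cores, and reported difficulty in finding them. We know of no later published bound on the number of allocations. Other extensions of sequential search to simultaneous or delayed evaluations (Avriel and Wilde 1968; Beamer and Wilde 1969; Ambainis, Bloch, and Schweizer 2002) assume that answers arrive on a fixed schedule, and optimize the reduction of the interval.

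We obtain two main results. First, $\lceil (n+1)/2\rceil$ allocations always suffice, and for all sufficiently large $n$ no policy uses fewer. Some restriction on $n$ is necessary, since Golden Section beats this count at $n=2$. Our threshold is very large and we do not compute it, but a short separate argument shows that the count is within a factor of two for every $n$.

Second, the irrational points that save an allocation on two cores become expensive on many. For large $n$, a policy with even one irrational point in one allocation needs at least $cn^{3/2}$ allocations, where $c>0$ is an absolute constant. This is sharp up to the constant. All of these results concern the size of a policy, and we do not claim that the smallest policies maximize expected reward.

The idea behind the sharp lower bounds is that a small policy must reuse an allocation on many overlapping intervals. Its allocations are then nearly invariant under many affine maps. Such maps have been studied as "rich lines in grids" by Elekes (1997) and Murphy (2017), who show that a large collection of them has a large parallel or concurrent subcollection. We need only an elementary statement of this kind, which we prove. The golden-ratio policy uses the cut-and-project sets of Meyer (1972); see Gazeau, Masáková, and Pelantová (2006) for nested sets of this type on the line.

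Section 2 states the problem. Section 3 gives the bounds that hold for every $n$. Section 4 studies the approximate symmetries of small policies. Section 5 uses them to find the exact minimum for large $n$, and Section 6 treats irrational allocations.

## 2 PROBLEM SPECIFICATION

Fix $n\ge1$ and put $M=n+2$. An *allocation* is a set $X=\{0=x_0<x_1<\dots<x_{n+1}=1\}$ of $M$ points. The strict inequalities rule out stacking several cores at one point.

When core $i$ reports, the incomplete state is $X\cap[0,x_i]$ or $X\cap[x_i,1]$. We normalize it by the increasing affine map that sends its endpoints to $0$ and $1$. The next allocation must contain the normalized state, because surviving evaluations continue. With a uniform prior on the root and independent exponential evaluation times, all $2n$ outcomes have positive probability. We use no other feature of the probabilistic model.

A nonempty family $\mathcal F$ of allocations is *closed* if every normalized incomplete state arising from a member of $\mathcal F$ is contained in a member of $\mathcal F$. The allocations that a policy can reach form a closed family, even if the policy depends on the history. Conversely, every closed family supports a policy.

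Let $N(n)$ be the least size of a closed family. Let $N_{\rm irr}(n)$ be the least size of a closed family in which some allocation contains an irrational number.

It is convenient to undo the normalization. Given $\mathcal F$, a *configuration* is the image of a member of $\mathcal F$ under an increasing affine map, and that member is its *shape*. The *hull* of a configuration $X$ is $[\min X,\max X]$, and $\|X\|$ is the length of the hull. The *gaps* of $X$ are the $n+1$ intervals between consecutive points.

A *left move* passes from $X$ to another configuration by deleting $\min X$ and inserting one new point inside the hull of the remaining points. A *right move* deletes $\max X$ instead. Thus a move deletes one gap, splits another, and leaves the rest intact. A *descendant* of $X$ is a configuration reached from $X$ by a sequence of moves. It contains every point of $X$ that lies in its hull.

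**Lemma 1** A nonempty finite family $\mathcal F$ is closed if and only if every configuration has a left move and a right move. In that case:

1. the length tends to zero along every infinite sequence of moves;
2. for any points $u<v$ of a configuration $X$, some descendant of $X$ has hull $[u,v]$.

*Proof.* If $\mathcal F$ is closed, the outcomes $X\cap[x_1,1]$ and $X\cap[0,x_n]$ provide the two moves.

Now suppose that both moves always exist. Since $\mathcal F$ is finite, every move multiplies the length by at most some fixed $\theta<1$. This proves part 1. For part 2, make left moves until the left endpoint is $u$, and then right moves until the right endpoint is $v$. The points $u$ and $v$ are never deleted, so the process terminates by part 1. Part 2, applied to $[x_0,x_i]$ and $[x_i,x_{n+1}]$, shows that $\mathcal F$ is closed. □

From now on, $K$ is the size of the finite closed family under discussion. The letter $c$ denotes a positive absolute constant that may change between occurrences. Constants in $O(\cdot)$, and thresholds implicit in "large $M$," are also absolute.

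## 3 BOUNDS FOR ANY NUMBER OF CORES

### 3.1 Long Gaps on the Outside

We describe a shape by the word listing its gap lengths up to a common factor, with exponents denoting repetition. The three-core policy of Pallone, Frazier, and Henderson consists of $2112$ and $1111$. It extends to all $n$ if we keep the long gaps at the ends.

**Theorem 2** For every $n\ge1$, we have $N(n)\le\lceil (n+1)/2\rceil$.

*Proof.* Put $m=n+1$ and
$$W_b=2^{\lceil b/2\rceil}\,1^{m-b}\,2^{\lfloor b/2\rfloor}.$$
Take $W_0$ together with all $W_b$ such that $0\le b\le m-2$ and $b\equiv m \pmod 2$. This gives $\lceil m/2\rceil$ shapes. We exhibit both moves from each.

- If $b\ge2$, delete either end gap and halve the innermost long gap of the opposite block. The result is $W_{b-2}$.
- If $b=0$, either deletion leaves $m-1$ equal gaps. Halving a central one gives $W_{m-2}$.
- If $b=1$, deleting the first gap also leaves $m-1$ equal gaps, which we treat in the same way. Deleting the last gap and halving the first gives $W_0$.

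By Lemma 1 the family is closed. □

For example, five cores can cycle through $221122$, $211112$ and $111111$.

### 3.2 Following a Single Gap

**Theorem 3** For every $n\ge1$, we have $N(n)\ge\frac12\lceil (n+1)/2\rceil$.

*Proof.* Define the *offset* of a gap $[x,y]$ of a configuration $X$ to be $(x-\min X)/(y-x)$. Offsets are unchanged by increasing affine maps. We bound the number of different offsets from both sides.

Fix one right move for each shape, and apply these moves repeatedly to any configuration. A gap keeps its offset while it remains intact. By Lemma 1 it is eventually deleted or split. Every offset is therefore the offset of the deleted gap or the split gap in one of the $K$ fixed moves. Hence at most $2K$ offsets occur.

On the other hand, $\lfloor n/2\rfloor$ left moves destroy at most $n$ of the original $n+1$ gaps. The offset of a surviving gap strictly decreases at each move. It therefore takes $\lfloor n/2\rfloor+1=\lceil (n+1)/2\rceil$ values. □

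The next statement extends a remark that Pallone, Frazier, and Henderson made for $n=3$. It shows that their three-core policy is as small as possible.

**Proposition 4** If $n\ge3$, then $N(n)\ge2$.

*Proof.* Suppose that $\{X\}$ is closed. The $n$ increasing numbers $x_i/x_n$, $1\le i\le n$, lie in $\{x_2,\dots,x_{n+1}\}$. So $x_{i+1}=x_i/x_n$, and gaps $2,\dots,n+1$ strictly increase in length. By symmetry, gaps $1,\dots,n$ strictly decrease in length. Gaps 2 and 3 give a contradiction. □

## 4 APPROXIMATE SYMMETRIES OF SMALL POLICIES

### 4.1 The Cost of Shifting and Scaling

For $M$-element sets of reals, $\operatorname{dist}(X,Y)=|X\setminus Y|$ is a metric that is invariant under affine bijections. A move travels distance one. The *cost* for $X$ of an increasing affine map $g$ is
$$d_X(g)=\operatorname{dist}(gX,X).$$
The metric properties give
$$d_X(g^{-1})=d_X(g),\qquad d_X(gg')\le d_X(g)+d_X(g'),\qquad |d_X(g)-d_Y(g)|\le2\operatorname{dist}(X,Y).\tag{1}$$

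We write $d_X(t)$ for the cost of translation by $t$. If $t\ne0$, splitting $X$ into maximal runs expresses it as a disjoint union of $d_X(t)$ arithmetic progressions with difference $|t|$. Also $\sum_t|X\cap(X+t)|=M^2$, so
$$\#\{t\in\mathbb R: d_X(t)\le M/2\}\le2M.\tag{2}$$

An increasing affine map $g$ with slope $\lambda\ne1$ is a *dilation*. Conjugating translation by $t$ with $g$ gives translation by $\lambda t$. Horner's rule and (1) therefore give
$$d_X\Big(\sum_{j=0}^J\lambda^jt_j\Big)\le2J\,d_X(g)+\sum_{j=0}^Jd_X(t_j).\tag{3}$$

We first show that a translation and a dilation cannot both have low cost. The ingredients are standard: an expanding absolute value, as in Tits (1972), and the passage from growth to isoperimetry, as in Coulhon and Saloff-Coste (1993).

**Lemma 5** There is an integer $h\ge1$ such that, for every real algebraic $\lambda>1$ of degree at most 20, some absolute value $|\cdot|_v$ on $\mathbb Q(\lambda)$ satisfies $|\lambda^h|_v\ge3$.

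*Proof.* If $\lambda$ is not an algebraic integer, some non-archimedean absolute value has $|\lambda|_v>1$. A suitable power of it is an absolute value with $|\lambda|_v\ge3$.

If $\lambda$ has a conjugate of modulus at least 3, use the corresponding complex embedding.

The remaining $\lambda$ are roots of monic integer polynomials of bounded degree and bounded coefficients, so there are finitely many. For these, use the ordinary absolute value and take $h$ large enough. □

We fix this $h$. With $\mu=\lambda^h$, the triangle inequality gives
$$\Big|\sum_{i=0}^j\varepsilon_i\mu^i\Big|_v\ge\frac{3^j}{2}\qquad\text{if all }\varepsilon_i\in\{-1,0,1\}\text{ and }\varepsilon_j\ne0.\tag{4}$$

Put $D=M^{0.95}$.

**Lemma 6** For large $M$, no $M$-element set has both a nonzero translation and a dilation of cost at most $D$.

*Proof.* Suppose that translation by $t\ne0$ and a dilation $g$ both have cost at most $D$. Inverting $g$ if necessary, assume that its slope is $\lambda>1$.

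Suppose first that $1,\lambda,\dots,\lambda^{20}$ are linearly independent over $\mathbb Q$. Put $Q=\lfloor M/(100D)\rfloor$. The numbers $t\sum_{j=0}^{20}i_j\lambda^j$, with integers $0\le i_j\le Q$, are distinct. By (3), each has cost at most $40D+21QD\le M/2$. There are $(Q+1)^{21}\ge cM^{1.05}$ of them, contradicting (2).

Otherwise Lemma 5 applies. Put $J=\lceil\log_2M\rceil+1$. By (4), the $2^{J+1}>2M$ numbers $t\sum_{j=0}^J\varepsilon_j\mu^j$, with $\varepsilon_j\in\{0,1\}$, are distinct. By (3) applied to $g^h$, each has cost at most $(2Jh+J+1)D\le M/2$. This again contradicts (2). □

### 4.2 Small Policies Are Nearly Periodic

Let $X$ be a configuration and $\rho\ge1$ an integer. Make $\rho$ left moves from $X$. From each of the $\rho+1$ configurations on this path, make $\rho$ right moves. We call the resulting $(\rho+1)^2$ configurations a *$\rho$-fan* with *base* $X$. They have distinct hulls and lie within distance $2\rho$ of $X$. All of them except the base are strictly shorter than $X$.

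Two configurations of the same shape can be written as $Z$ and $gZ$. The triangle inequality gives
$$d_X(g)\le\operatorname{dist}(X,Z)+\operatorname{dist}(X,gZ).\tag{5}$$
A $\lfloor\sqrt K\rfloor$-fan must repeat a shape. Hence
$$\text{every configuration has a nonidentity map of cost at most }4\sqrt K.\tag{6}$$

Let $\delta(X)\le M$ be the least cost of a dilation for $X$. It depends only on the shape of $X$, and by (1) a move changes it by at most 2.

**Lemma 7** Suppose that $M$ is large and $K\le M^{3/2}$. Then every configuration $X$ has $\delta(X)>D/8$ and has a nonzero translation of cost at most $4\sqrt K$.

*Proof.* Call a map *cheap* for $X$ if its cost is at most $D/8$. For large $M$, the map in (6) is cheap. So it is enough to exclude cheap dilations.

Suppose that a dilation $g$ with fixed point $z$ is cheap for $X$. Let $Y$ be $X$ or the result of one move from $X$, and let $g'$ be any nonidentity map that is cheap for $Y$. Since $d_Y(g)\le D/8+2$, Lemma 6 shows that $g'$ is a dilation. The commutator of $g$ and $g'$ is a translation whose cost for $Y$ is at most $D/2+4\le D$. By Lemma 6 it is the identity. Hence $g'$ also fixes $z$.

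By (6) and induction, every descendant $Y$ of $X$ has a cheap dilation, and all its cheap dilations fix $z$. Consequently the position of $z$ after normalizing $Y$ depends only on the shape of $Y$. There are finitely many shapes, so the distance from $z$ to the hull of $Y$, divided by $\|Y\|$, is bounded over all descendants.

Now choose a gap of $X$ that does not contain $z$, even as an endpoint. By Lemma 1, $X$ has arbitrarily short descendants inside this gap. For these descendants the ratio is unbounded, a contradiction. □

Passing to a nearby configuration gives a translation of much lower cost. Call $t\ne0$ a *period* of $X$ if some configuration $Y$ satisfies
$$\operatorname{dist}(X,Y)\le\frac{\delta(X)}{40}\qquad\text{and}\qquad d_Y(t)\le\frac{1000K}{\delta(X)}.\tag{7}$$

**Lemma 8** Suppose that $M$ is large and $K\le M^{3/2}$. Then every configuration has a period.

*Proof.* Put $E=\delta(X)$, $\rho=\lceil200K/E\rceil$ and $R=\lfloor E/(80\rho)\rfloor$. Theorem 3 gives $K\ge M/5\ge E/5$, so $\rho\le205K/E$. Lemma 7 gives $E>M^{0.95}/8$ and hence $\rho=O(M^{0.55})$. Therefore $R\ge E/(100\rho)$ for large $M$.

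Build $R$ successive $\rho$-fans. The first has base $X$, and each later fan has as its base a shortest member of the previous fan. Consider the members of each fan other than its base. Members taken from different fans have different lengths. All lie within distance $2\rho R\le E/40$ of $X$, and there are at least
$$R\rho^2\ge E\rho/100\ge2K$$
of them.

Two of them, $Z$ and $gZ$, therefore have the same shape and different hulls. By (5), $d_X(g)\le E/20<E$, so $g$ is a translation by some $t\ne0$. Then $Z$ and $gZ$ have equal lengths, so they come from the same fan. If $Y$ is the base of that fan, (5) gives $d_Y(t)\le4\rho\le1000K/E$. □

## 5 THE EXACT MINIMUM FOR MANY CORES

The policy of Theorem 2 returns to a shape only after the interval has been halved. A smaller policy would have to return sooner. We show that this forces too many different arithmetic progressions into one configuration.

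**Theorem 9** There is an $n_0$ such that $N(n)=\lceil (n+1)/2\rceil$ for all $n\ge n_0$.

*Proof.* By Theorem 2, it is enough to rule out a closed family with $K<(n+1)/2$ when $M$ is large.

*Step 1: a progression that spans the hull.* By Lemmas 7 and 8, some configuration has a translation $s>0$ of cost $O(M^{0.05})$. It therefore contains an arithmetic progression with difference $s$ and at least $cM^{0.95}$ terms. Let $P$ be the doubly infinite extension of this progression.

By Lemma 1, there is a configuration $X'=\{x_0<\dots<x_{n+1}\}$ that contains every point of $P$ in its hull and has $\|X'\|\ge cM^{0.95}s$. Each descendant of $X'$ also contains every point of $P$ in its own hull.

*Step 2: an early return.* Since $K<n+1-K$, one of the intervals $[x_0,x_{n+1-K}]$ and $[x_K,x_{n+1}]$ is longer than $\|X'\|/2$. The first stays in the hull during $K$ right moves, and the second during $K$ left moves. So some sequence of $K$ moves from $X'$ keeps the length above $\|X'\|/2$.

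Two of the $K+1$ configurations in this sequence have the same shape. Write the earlier as $X$ and the later as $g^{-1}X$. The slope $\lambda$ of $g$ satisfies $1<\lambda<2$. Let $I$ be the hull of $X$, and put $H=\|X\|/s\ge cM^{0.95}$.

Since $g^{-1}X$ is a descendant of $X$, we have $g^{-1}I\subseteq I$ and $gX\cap I\subseteq X$. It follows that
$$P_k:=g^kP\cap I\subseteq X\qquad\text{for all }k\ge0.$$
Indeed, this holds for $k=0$. If it holds for $k$ and $y\in P_{k+1}$, then $g^{-1}y\in P_k\subseteq X$, so $y\in gX\cap I\subseteq X$. The set $P_k$ is a progression with difference $s\lambda^k$ and at least $\lfloor H\lambda^{-k}\rfloor$ terms.

*Step 3: denominators.* By Lemma 7, $X$ is a disjoint union of at most $b=4\sqrt M$ progressions with a common difference $t>0$. We call these runs. Let $k_*$ be the largest integer with $H\lambda^{-k_*}\ge4b$. For large $M$ we have $k_*\ge1$ and
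$$\lambda^{k_*}>H/(8b)\ge cM^{0.45}.\tag{8}$$

Let $0\le k\le k_*$. Then $|P_k|\ge H\lambda^{-k}/2\ge2b$, so some run contains two points of $P_k$. Hence $s\lambda^k/t=u_k/v_k$ for coprime positive integers $u_k,v_k$.

Points of $P_k$ in the same run differ by multiples of $u_kt=v_ks\lambda^k$. A run with $a$ terms thus contains at most $1+\min(|P_k|/v_k,\ a/u_k)$ points of $P_k$. Summing over the runs gives
$$|P_k|\le b+b|P_k|/v_k\qquad\text{and}\qquad|P_k|\le b+M/u_k.$$
Since $b\le|P_k|/2$, we obtain $v_k\le2b$ and $u_0\le2M/|P_0|\le4M/H$.

Now $\lambda^k=u_kv_0/(v_ku_0)$. Taking $k=1$ shows that $\lambda$ is rational, with denominator $q$ in lowest terms, say. Taking $k=k_*$ gives
$$q^{k_*}\le v_{k_*}u_0\le8bM/H=O(M^{0.55}).$$

Because $1<\lambda<2$, either $q=2$ and $\lambda=3/2$, or $q\ge3$. In both cases $q\ge\lambda^{3/2}$. Then (8) gives $q^{k_*}\ge cM^{0.675}$, a contradiction for large $M$. □

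## 6 THE PRICE OF AN IRRATIONAL QUERY

### 6.1 Small Policies Are Rational

We first show that, in a small family, all periods along a sequence of moves are rational multiples of one another.

**Lemma 10** Suppose that $M$ is large and $K\le M^{3/2}/(10^8h)$. Let $X'$ be $X$ or the result of one move from $X$. If $t$ is a period of $X$ and $t'$ is a period of $X'$, then $t/t'$ is rational.

*Proof.* Suppose not. Put
$$E=\delta(X),\qquad B=\frac{2000K}{E},\qquad Q=\Big\lfloor\frac{M}{32B}\Big\rfloor,\qquad J=\Big\lfloor\frac{M}{100hE}\Big\rfloor.$$
Lemma 7 gives $Q\ge cM^{0.45}$ and $J=O(M^{0.05})$, so $J\le Q$.

Recall that $|\delta(X')-E|\le2$. For large $M$, the configurations witnessing (7) for $t$ and $t'$ therefore lie within distance $E/32$ of $X$, and the two costs in (7) are at most $B$. By (1),
$$d_X(it),\ d_X(it')\le E/16+iB\le3M/32\qquad(0\le i\le Q).\tag{9}$$
So the set $A=\{it+i't':i,i'\in\{0,\dots,Q\}\}$ consists of $(Q+1)^2$ distinct translations, each of cost at most $3M/16$. We claim that
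$$2^J(Q+1)^2\le2M.\tag{10}$$

For $J=0$ this follows from (2). Assume that $J\ge1$, so that $E\le M/100$. Let $g$ be a dilation of cost $E$ with slope $\lambda>1$, and let $V=\mathbb Qt+\mathbb Qt'$.

If $\lambda t\notin V$, the numbers $a+i\lambda t$, with $a\in A$ and $0\le i\le Q$, are distinct. Each has cost at most $3M/16+2E+3M/32<M/2$. There are at least $cM^{1.35}$ of them, contradicting (2). The same argument applies to $\lambda t'$. Hence $\lambda V\subseteq V$. So $\lambda$ is algebraic of degree at most two, and $V$ is a vector space over $\mathbb Q(\lambda)$.

Take $|\cdot|_v$ from Lemma 5 and a nonzero $\mathbb Q(\lambda)$-linear map $\psi:V\to\mathbb Q(\lambda)$. Put $\nu(x)=|\psi(x)|_v$. Since (9) treats $t$ and $t'$ alike, we may assume that $\nu(t)\ge\nu(t')$. Then $\nu(t)>0$.

Choose $q\in\{1,\dots,\lceil Q/J\rceil\}$ to maximize $|q|_v$. Each positive integer up to $Q$ is a sum of at most $J$ integers from this range. Therefore
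$$\nu(a-a')\le2J\,\nu(qt)\qquad(a,a'\in A).$$
With $\mu=\lambda^h$, consider the numbers
$$a+\sum_{j=J+1}^{2J}\varepsilon_j\mu^jqt,\qquad a\in A,\quad\varepsilon_j\in\{0,1\}.$$
They are distinct by (4), because $3^{J+1}/2>2J$. By (3), (9) and $Jq\le2Q$, each has cost at most
$$\frac{3M}{16}+4JhE+J\Big(\frac E{16}+qB\Big)\le\frac{3M}{16}+\frac M{20}+\frac M{16}<\frac M2.$$
Now (2) proves (10).

Finally, we have $Q+1>ME/(64000K)$, $E>M/(100h(J+1))$ and $2^{J/2}\ge(J+1)/2$. Combining these with (10) gives
$$K>\frac{2^{J/2}}{J+1}\cdot\frac{M^{3/2}}{64000\sqrt2\cdot100h}>\frac{M^{3/2}}{10^8h},$$
contrary to the hypothesis. □

A maximum principle now transfers rationality from the periods to every point.

**Theorem 11** There is an absolute constant $c>0$ such that $N_{\rm irr}(n)\ge cn^{3/2}$ for all sufficiently large $n$.

*Proof.* Let $M$ be large and $K\le M^{3/2}/(10^8h)$. We show that every allocation in the family consists of rational numbers.

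Define $U(X)=\mathbb Qt$, where $t$ is a period of $X$. By Lemmas 8 and 10, this is well defined and unchanged by moves. An increasing affine map with slope $r$ multiplies periods, and hence $U(X)$, by $r$. We can therefore choose representatives $X_1,\dots,X_K$ of the shapes with $U(X_i)=\mathbb Q$. Put $\ell_i=\|X_i\|$. We record two facts.

First, every gap of every $X_i$ has length $r\ell_j$ for some $j$ and some positive rational $r$. Indeed, by Lemma 1 the gap is the hull of a descendant $Y$ of $X_i$, and $U(Y)=\mathbb Q$. The affine map carrying the appropriate $X_j$ to $Y$ therefore has rational slope.

Second, each $X_i$ has two points whose difference is a nonzero rational. Indeed, a period $t$ of $X_i$ is rational, and (1) and (7) give $d_{X_i}(t)\le M/20+O(M^{0.55})<M$.

Let $\psi$ be any real-valued $\mathbb Q$-linear map with $\psi(1)=0$, defined on the rational span of $1$ and the gap lengths of $X_1,\dots,X_K$. Let $f=\max_j\psi(\ell_j)/\ell_j$, attained at $j=i$. By the first fact, every gap length $\gamma$ satisfies $\psi(\gamma)\le f\gamma$.

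The gap lengths of $X_i$ sum to $\ell_i$, so equality holds for all of them. Hence $\psi(y-x)=f\cdot(y-x)$ for all $x,y\in X_i$. The second fact now gives $f=0$.

Thus $\psi(\gamma)\le0$ for every gap length of every $X_j$. The same holds for $-\psi$, so $\psi(\gamma)=0$. Since $\psi$ was arbitrary, all these lengths are rational. So are the points of the normalized allocations. □

### 6.2 Golden Section for Many Cores

The exponent $3/2$ cannot be improved. We take the configurations to be projections of the points of a planar lattice that lie in a moving rectangle. To keep the number of shapes small, we steer one corner of the rectangle onto a fixed family of parallel lines.

**Theorem 12** For all sufficiently large $n$, there is a closed family of $O(n^{3/2})$ allocations with points in $\mathbb Q(\sqrt5)$, each of which contains an irrational point. Consequently $N_{\rm irr}(n)=\Theta(n^{3/2})$ as $n\to\infty$.

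*Proof.* Let $\varphi=(1+\sqrt5)/2$. Write $x^*$ for the algebraic conjugate of $x\in\mathbb Z[\varphi]$, and consider the lattice $\Lambda=\{(x,x^*):x\in\mathbb Z[\varphi]\}$. We use two standard properties of axis-parallel rectangles; see Dumitrescu and Tkadlec (2021) for a version of the second.

- A closed rectangle of area less than 1 contains at most one lattice point. This holds because $|xx^*|\ge1$ for $x\ne0$.
- For an absolute constant $\kappa$, every rectangle of area at least $\kappa$ has a lattice point in its interior. To see this, note that $(x,y)\mapsto(\varphi^2x,\varphi^{-2}y)$ preserves $\Lambda$ and area. A power of this map gives the rectangle bounded aspect ratio, and it then contains a large disc.

*Configurations.* Let $a<b$ lie in $\mathbb Z[\varphi]$ and let $y$ be real. Among the $x\in\mathbb Z[\varphi]\cap[a,b]$ with $x^*\ge y$, let $X(a,b,y)$ consist of the $M$ elements with the smallest conjugates. Call the triple $(a,b,y)$ *admissible* if this set contains $a$ and $b$. Any triple becomes admissible when $a$ and $b$ are replaced by the extreme points of its set.

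For an admissible triple, put $\ell=b-a$, and let $y+w$ be the largest conjugate of a point of the set. The rectangle $[a,b]\times[y,y+w]$ contains exactly $M$ lattice points, and none of them lies over the interior of a gap. Subdividing the rectangle and using the two properties gives
$$M-1\le\ell w\le\kappa(M+1),\qquad\frac1w\le\gamma\le\frac\kappa w\le\frac{2\kappa\ell}M\quad\text{for every gap length }\gamma.\tag{11}$$

Replacing $(a,b,y)$ by $(\varphi^2a,\varphi^2b,\varphi^{-2}y)$ preserves admissibility and shape. We call this *rescaling*. Put $L=\sqrt M$. By rescaling or its inverse, we can start from an admissible triple with $L/\varphi^2<\ell\le L$. In this range, (11) gives $w=O(L)$ and $\gamma\le2\kappa/L$.

*The policy.* Fix a power $\omega$ of $\varphi^2$, independent of $M$, with $\omega/(4\kappa)-1/\omega\ge1$. Define
$$T(x,y)=x/\omega+\omega y.$$
This function is integer-valued on $\Lambda$, since $T(x,x^*)$ is the trace of the algebraic integer $x/\omega$.

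The policy works in rounds. At the start of a round, set $z=\lfloor T(a,y)\rfloor$. During the round we maintain $\xi:=T(a,y)-z\ge0$.

Suppose that either end gap is deleted. Let $\gamma$ be its length and $[a',b']$ the remaining hull. Take $y'$ to be the least number such that
$$y'\ge y-\frac{\gamma}{4\kappa}\qquad\text{and}\qquad T(a',y')\ge z.$$
Since $a'\ge a$, we have $y'\le y$.

The strip $[a',b']\times[y',y]$ has area at most $\ell\gamma/(4\kappa)\le1/2$. So $[a',b']\times[y',y+w]$ contains the $M-1$ surviving lattice points and at most one other. It follows that $X(a',b',y')$ contains all the survivors. The new triple is therefore admissible, and the step is a move.

The new value of $\xi$ satisfies
$$\xi'\le\max\Big(0,\ \xi+\frac\gamma\omega-\frac{\omega\gamma}{4\kappa}\Big)\le\max(0,\xi-\gamma).$$
A round starts with $\xi<1$. Once the length has fallen by 1, we therefore have $\xi=0$ for the rest of the round.

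The round ends when the length is at most $L/\varphi^2$. This must happen, by the lower bound on $\gamma$ in (11). We then rescale and begin a new round. For large $M$, the new round starts with $L-1<\ell\le L$.

Let $\mathcal F$ consist of all shapes that can occur after the first round, over all sequences of left and right deletions. Each of them has both moves within $\mathcal F$. Each is represented by an admissible triple with $L/\varphi^2<\ell\le L$ for which
$$\ell>L-2\qquad\text{or}\qquad T(a,y)\in\mathbb Z.\tag{12}$$

*Counting shapes.* Replacing $(a,b,y)$ by $(0,b-a,y-a^*)$ preserves the shape and changes $T$ by an integer. So assume that $a=0$. Then $y\le0\le y+w$, and all lattice points of the configuration lie in a fixed box $[0,L]\times[-CL,CL]$, where $C$ is an absolute constant. This box contains $O(L^2)$ lattice points.

In the first case of (12), $(b,b^*)$ lies in a part of the box of width 2, so there are $O(L)$ choices of $b$. The configuration equals $X(0,b,p^*)$, where $p$ is its element of least conjugate. There are $O(L^2)$ choices of $p$.

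In the second case, $\omega y$ is an integer and $|y|\le CL$. There are $O(L)$ choices of $y$ and $O(L^2)$ choices of $b$.

Hence $|\mathcal F|=O(L^3)=O(n^{3/2})$, and $\mathcal F$ is closed by Lemma 1.

*Irrationality.* The normalized points $x/b$ lie in $\mathbb Q(\sqrt5)$. If all of them were rational, the $M$ lattice points $(x,x^*)$ would lie on the segment from $(0,0)$ to $(b,b^*)$. That segment has length $O(L)$, so it contains only $O(\sqrt M)$ lattice points. This is impossible for large $M$.

The last assertion of the theorem now follows from Theorem 11. □
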